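# Optimal calibration of exponential Lévy models from American options

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* American option, jump diffusion, minimax rates, nonlinear inverse problem, free boundary, Hölder stability.

**Abstract**

Calibrating an exponential Lévy model with a diffusion part to European options of one maturity is severely ill-posed. We show that early exercise removes this obstruction. Suppose that the interest rate and the dividend yield are positive, the volatility is bounded away from zero, and the jumps are bounded, with a density of smoothness $s$ on either side of the origin. Then American put and call prices of one fixed maturity, on a sufficiently large bounded range of strikes, determine the Lévy triplet with Hölder stability of order $s/(s+5)$. For quotes observed in white noise we obtain polynomial rates for the volatility, the drift, the jump intensity and the jump density. These rates are minimax optimal over all sufficiently large smoothness balls, over which European quotes admit no polynomial rate.

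## 1 Introduction

Since Merton (1976) introduced jumps into option pricing, it has been asked how much of the jump distribution can be read from the market. For the model
$$S_t=Se^{X_t}\quad\text{with a Lévy process } X \tag{1.1}$$
Belomestny and Reiß (2005) gave a discouraging answer. If European options of a fixed maturity are observed at noise level $\varepsilon$ and $X$ has a Brownian component, then no part of the triplet can be estimated faster than a power of $1/\log(\varepsilon^{-1})$. The reason is that European prices see the jumps only through a convolution with a Gaussian law.

Options on single stocks, however, are mostly American. Their early exercise premium is commonly regarded as a nuisance and removed before calibration, see Burkovska et al. (2016). The aim of this paper is to show that this premium contains the information which European prices lose.

We consider positive interest and dividend rates, an unknown volatility bounded away from zero, and bounded jumps whose density has $s$ bounded derivatives off the origin. Our main result says that the map from triplets to American put and call prices, at one arbitrary maturity, has a Hölder continuous inverse. The problem is as ill-posed as differentiating five times. Accordingly, the jump density can be estimated at the rate $\varepsilon^{2s/(2s+11)}$ and the squared volatility at the rate $\varepsilon^{(2s+6)/(2s+11)}$. Both rates are optimal when the smoothness ball is large enough.

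The mechanism is that the second derivative of an American price is discontinuous at the exercise boundary. The diffusion cannot smooth this singularity away, because optimal exercise renews it at every instant. The jump operator then copies the jump density into the fifth derivative of the price. The main difficulties are that there is no closed pricing formula and that the boundary itself depends on the unknown triplet.

Nonparametric calibration to European options was proposed by Cont and Tankov (2004). The spectral method of Belomestny and Reiß has been developed further by Söhl (2014) and Trabs (2014), among others. Polynomial rates for the jump density are known when the diffusion part is absent, and Qin and Todorov (2019) avoid the Gaussian smoothing by letting the maturity tend to zero. For American options, Ekström and Hobson (2011) recover a diffusion from perpetual prices. The direct problem with jumps is studied by Lamberton and Mikou (2008, 2013) and Bayraktar and Xing (2009).

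The closest work is that of Achdou (2008), who formulates the calibration of a Lévy model to American options as a least squares problem and derives optimality conditions. To our knowledge, identifiability, stability of the inverse map and convergence rates have not been established for this problem at a fixed finite maturity.

Section 2 describes the model and Section 3 the estimation method. The main results are stated in Section 4, and Section 5 concludes. Sections 6, 7 and 8 prove the stability estimate, the upper bounds and the lower bounds. The Appendix treats the regularity of the exercise boundary and identifiability for unbounded jumps.

## 2 The model

### 2.1 The exponential Lévy model and American option prices

The interest rate $r>0$, the dividend yield $q>0$ and the maturity $T>0$ are known. Under the pricing measure $X$ has the triplet $\mathcal T=(\sigma^2,\gamma,\nu)$. With $D:=\sigma^2/2$ this means
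$$\kappa(p):=\log\mathbb E[e^{pX_1}]=Dp^2+\gamma p+\int(e^{py}-1)\nu(y)\,dy .$$
The martingale condition is $\kappa(1)=r-q$, and $\lambda:=\int\nu$ is the jump intensity.

**Definition 2.1.** *Fix an integer $s\ge1$ and constants $A,R>0$ and $0<\sigma_{min}<\sigma_{max}$. The class $\mathcal G_s$ consists of all triplets satisfying the martingale condition for which $\sigma\in[\sigma_{min},\sigma_{max}]$, $\nu\geq 0$ vanishes outside $[-A,A]$, and $\nu$ has $W^{s,\infty}$-norm at most $R$ on each of $(-\infty,0)$ and $(0,\infty)$.*

The class is convex. The symbols $\lesssim$, $\gtrsim$, $\sim$ and $O(\cdot)$ refer to constants that are uniform over $\mathcal G_s$. The American put with strike $K$ costs $Ku(T,\log(S/K))$, where
$$u(t,x):=\sup_{\tau\le t}\mathbb E\big[e^{-r\tau}(1-e^{x+X_\tau})^+\big]$$
and the supremum is over stopping times.

By a change of numéraire (Fajardo and Mordecki 2006) the American call costs $Su^*(T,\log(K/S))$. Here $u^*$ is the put function for the dual triplet, given by
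$$\kappa^*(p)=\kappa(1-p)-\kappa(1),\qquad \nu^*(y)=e^{-y}\nu(-y),$$
with $r$ and $q$ interchanged. The dual triplets lie in a class of the same type. Hence every statement on puts has a counterpart for calls, which we mark by a star.

We use the operators
$$\mathcal Ng(x):=\int g(x+y)\nu(y)\,dy,\qquad L:=D\partial_x^2+\gamma\partial_x-\lambda+\mathcal N,$$
$$\mathcal H:=\partial_t-L+r,\qquad Q_tg(x):=e^{-rt}\,\mathbb E[g(x+X_t)],$$
and the functions
$$w:=u-1+e^x,\qquad f:=r-qe^x-\mathcal Nw .$$
The following facts are known, see Lamberton and Mikou (2008) and (2013, Sections 2 and 3).

**Proposition 2.2.**

(a) *The function $u$ is continuous, non-decreasing in $t$ and takes values in $[0,1]$. The function $e^{-x}w_x$ takes values in $[0,1]$ and is non-decreasing in $x$.*

(b) *For $t>0$ we have $w(t,x)>0$ exactly when $x>b(t)$, where the exercise boundary $b$ is continuous, negative and non-increasing. If $f(0,0)<0$, then $b(0+)$ is the zero of $f(0,\cdot)$.*

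(c) *The function $h:=f\mathbf 1_{\{x<b(t)\}}$ satisfies $0\le h\le r$, and $\mathcal Hu=h$ holds in the sense of distributions. Moreover,*
$$u(t)=Q_tu(0)+\int_0^tQ_{t-t'}h(t')\,dt'. \tag{2.1}$$

*Formula (2.1), with some $0\le h\le r\mathbf 1_{\{x<0\}}$, holds in every exponential Lévy model with $\sigma>0$.*

By (a), $f$ is strictly decreasing in $x$ and non-increasing in $t$. Thus $h$ is non-increasing in both variables and positive for $x<b(t)$. We put
$$c(t):=f(t,b(t))/D^2 .$$
The next bounds, uniform over $\mathcal G_s$, are proved in the Appendix.

**Proposition 2.3.** *Fix $t_0\in(0,T)$ and $B>0$.*

(a) *We have $b\ge b_{min}$ for a constant $b_{min}$. On $[t_0,T]$ the functions $b$, $c$ and $t\mapsto e^xh(t,x)\in L^1(\mathbb R)$ have Lipschitz constants $O(1)$.*

(b) *We have $c(T)\sim1$, $w(T,\cdot)\in C^1(\mathbb R)$ and $w_x(T,b(T)+y)\gtrsim y\wedge1$ for $y\ge0$.*

(c) *The norm of $w(T,\cdot)$ in $W^{s+5,\infty}(b(T),B)$ is $O(1)$.*

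(d) *If $f(0,-2\eta)<0$ for some $\eta>0$, then $t\mapsto e^xh(t,x)\in L^1(\mathbb R)$ is Lipschitz on all of $(0,T]$, with a constant depending also on $\eta$.*

### 2.2 The observations

We collect the normalised put and call prices in
$$\mathcal A_{\mathcal T}(x):=\big(u(T,x),u^*(T,x)\big)$$
and observe
$$dZ(x)=\mathcal A_{\mathcal T}(x)\,dx+\varepsilon\,dW(x),\qquad x\in[-B,B], \tag{2.2}$$
with a two-dimensional Brownian motion $W$. This is the usual idealisation of many noisy quotes (Brown and Low 1996). Both $T$ and $B$ stay fixed as $\varepsilon\to0$. The norm of $L^2([-B,B];\mathbb R^2)$ is written $\|\cdot\|$.

## 3 The estimation

### 3.1 Identification

Write $\tilde g(\zeta):=\int e^{\zeta x}g(x)\,dx$ and $a(\zeta):=\kappa(-\zeta)-r$. Then $a^*(\zeta)=a(-1-\zeta)$, and (2.1) becomes
$$\tilde u(t,\zeta)=\frac{e^{ta(\zeta)}}{\zeta(\zeta+1)}+\int_0^te^{(t-t')a(\zeta)}\tilde h(t',\zeta)\,dt',\qquad \operatorname{Re}\zeta>0. \tag{3.1}$$
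Along the real axis the first term dominates. This gives identifiability well beyond $\mathcal G_s$, in a class containing Merton's model. The proof is in the Appendix.

**Proposition 3.1.** *Consider all exponential Lévy models with $\sigma>0$ whose Lévy measure, finite or not, satisfies $\int_{|y|>1}e^{\beta y^2}\nu(dy)<\infty$ for some $\beta>0$. Within this class, the American put and call prices of maturity $T$ for all strikes determine the model.*

Along vertical lines the second term in (3.1) dominates, and this is the source of stability. To describe it, take $\mathcal T_0,\mathcal T_1\in\mathcal G_s$ and write $\Delta D:=D_1-D_0$, and similarly for the other parameters. Then $(L_1-L_0)g=\ell*g$ with the distribution
$$\ell:=\Delta D\,\delta_0''+\Delta\gamma\,\delta_0'-\Delta\lambda\,\delta_0+\Delta\nu(-\,\cdot),\qquad\tilde\ell=\Delta a .$$
Let $G$ be the solution of $G^{(5)}=\ell$ that vanishes on $(A,\infty)$. It is a $C^1$-function. Denoting jumps at zero by brackets, we have
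$$[G'']=\Delta D,\quad[G''']=\Delta\gamma,\quad[G^{(4)}]=-\Delta\lambda,\quad G^{(5)}(x)=\Delta\nu(-x)\ \text{ for }x\ne0. \tag{3.2}$$
Proposition 6.3 will show that, to the right of the exercise boundary, the two put prices differ essentially by $-c(T)G(x-b(T))$. So the puts reveal $G$ on the positive half-line. The calls reveal it on the negative half-line.

### 3.2 The basic procedure

Set $U:=\varepsilon^{-2/(2s+11)}$.

(a) With an auxiliary independent Brownian motion $W'$, form $Z^{(1)}:=Z+\varepsilon W'$ and $Z^{(2)}:=Z-\varepsilon W'$. These are independent observations of noise level $\sqrt2\,\varepsilon$.

(b) Take a smallest subset of $\mathcal G_s$ whose price functions form a $U^{-(s+5)}$-net of $\{\mathcal A_{\mathcal T}:\mathcal T\in\mathcal G_s\}$. Let the pilot triplet $\mathcal T_0$ minimise
$$\|\mathcal A_{\mathcal T}\|^2-2\int\mathcal A_{\mathcal T}\cdot dZ^{(1)}$$
over this subset, and put $\hat\nu:=\nu_0$.

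(c) For $j=2,3,4$ choose bounded kernels $\Phi_j$ supported in $[1,2]$ with $\int y^k\Phi_j(y)\,dy=j!\,\mathbf 1_{\{k=j\}}$ for $0\le k\le s+4$. From the put component of $Z^{(2)}$ compute
$$g_j:=-\frac{U^{j+1}}{c_0(T)}\int\Phi_j\big(U(x-b_0(T))\big)\big(dZ^{(2)}_{put}(x)-u_0(T,x)\,dx\big).$$
Compute $g_j^*$ in the same way from the calls.

(d) Put
$$\hat\sigma^2:=\sigma_0^2+2(g_2+g_2^*),\qquad\hat\gamma:=\gamma_0+g_3-g_3^*,\qquad\hat\lambda:=\lambda_0-g_4-g_4^*,$$
each truncated to the range of the parameter over $\mathcal G_s$.

Averaging over $W'$ removes the randomisation without increasing the risk.

## 4 Stability and risk bounds

### 4.1 Mathematical results

Throughout, $r,q,T>0$ are fixed and $\mathcal G_s$ is the class of Definition 2.1.

**Theorem 4.1.** *There is a constant $B_0$, depending only on $r,q,T$ and the class, such that for each $B\ge B_0$ and all $\mathcal T_0,\mathcal T_1\in\mathcal G_s$*
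$$|\sigma_1^2-\sigma_0^2|+|\gamma_1-\gamma_0|+|\lambda_1-\lambda_0|+\|\nu_1-\nu_0\|_{L^2}\lesssim\|\mathcal A_{\mathcal T_1}-\mathcal A_{\mathcal T_0}\|^{s/(s+5)} .$$

For $\vartheta\in\{\sigma^2,\gamma,\lambda,\nu\}$ let $|\cdot|$ denote the absolute value or, for $\nu$, the $L^2(\mathbb R)$-norm. The rates $v_\vartheta$ are given by the following table.

| $\vartheta$ | $\sigma^2$ | $\gamma$ | $\lambda$ | $\nu$ |
|---|---|---|---|---|
| $v_\vartheta$ | $\varepsilon^{(2s+6)/(2s+11)}$ | $\varepsilon^{(2s+4)/(2s+11)}$ | $\varepsilon^{(2s+2)/(2s+11)}$ | $\varepsilon^{2s/(2s+11)}$ |

**Theorem 4.2.** *In the model (2.2) with $B\ge B_0$, the estimators of Section 3.2 satisfy, as $\varepsilon\to0$,*
$$\sup_{\mathcal T\in\mathcal G_s}\mathbb E_{\mathcal T}\big[|\hat\vartheta-\vartheta|^2\big]^{1/2}\lesssim v_\vartheta,\qquad\vartheta\in\{\sigma^2,\gamma,\lambda,\nu\}.$$

**Theorem 4.3.** *There is a constant $R_0=R_0(s,A,r,q)$ such that the following holds for $R\ge R_0$, $B>0$ and $\vartheta\in\{\sigma^2,\gamma,\lambda,\nu\}$, as $\varepsilon\to0$.*

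(a) *In the model (2.2), with the infimum taken over all estimators,*
$$\inf_{\hat\vartheta}\sup_{\mathcal T\in\mathcal G_s}\mathbb E_{\mathcal T}\big[|\hat\vartheta-\vartheta|^2\big]^{1/2}\gtrsim v_\vartheta .$$
*Moreover, the exponent $s/(s+5)$ in Theorem 4.1 cannot be increased.*

(b) *If the American prices in (2.2) are replaced by European prices, then the minimax risk over $\mathcal G_s$ is $\gtrsim\varepsilon^\beta$ for every $\beta>0$, even for $B=\infty$.*

### 4.2 Discussion

The four rates are $U^{-(s+3)}$, $U^{-(s+2)}$, $U^{-(s+1)}$ and $U^{-s}$, where $U$ is the highest frequency that the data resolve. This is the ordering found by Belomestny and Reiß (2005). In their European problem $U$ is of order $\log(\varepsilon^{-1})^{1/2}$ for $\sigma>0$, and of order $\varepsilon^{-2/(2s+5)}$ for $\sigma=0$. Here $U=\varepsilon^{-2/(2s+11)}$, so an unknown positive volatility costs three derivatives instead of a Gaussian deconvolution. Our class differs from theirs, but Theorem 4.3(b) shows that the gain comes from early exercise and not from the bound on the jumps.

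The assumption $r,q>0$ ensures that both puts and calls are exercised early. It covers options on futures, where $q=r$. It excludes stocks without dividends, whose calls are effectively European. The bound on the jumps is used to obtain compactness. For unbounded jumps we prove only Proposition 3.1.

The constant in Theorem 4.1 and the width $B_0$ come from a compactness argument and are not explicit. The signal is proportional to $c(T)\le r/D^2$, so for small rates the gain may require very accurate quotes. The small jumps are read from in-the-money options close to the exercise boundary. Finally, the search in step (b) serves to establish the rates. It uses knowledge of the class and is not meant as an efficient algorithm.

## 5 Conclusion

For jump diffusions with bounded jumps and positive interest and dividend rates, the severe ill-posedness of calibration at a fixed maturity is a consequence of European exercise. American prices of the same maturity determine the whole triplet at polynomial rates. It remains open whether this extends to jump densities with exponential tails, and whether a fast adaptive procedure attains the same rates.

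## 6 Proof of the stability estimate

We first show that the prices control $G$ up to a compact remainder. The remainder is then removed by a uniqueness argument. This scheme is classical in inverse problems, cf. Stefanov and Uhlmann (2009).

### 6.1 Preliminaries

Fix $\mathcal T_0,\mathcal T_1\in\mathcal G_s$ and put
$$d:=u_1-u_0,\qquad I:=(-A-1,A+1),\qquad I_\pm:=I\cap\mathbb R_\pm,\qquad N:=\|G\|_{H^1(I)} .$$
Since $G$ is bounded in $W^{s+5,\infty}(I_\pm)$, we have $N\lesssim1$. The Gagliardo–Nirenberg inequalities give, for $1\le k\le s+4$,
$$\|G^{(k)}\|_{L^2(I_\pm)}\lesssim N^{\frac{s+5-k}{s+4}},\qquad\|G^{(k)}\|_{L^\infty(I_\pm)}\lesssim N^{\frac{s+5-k}{s+9/2}}. \tag{6.1}$$

For the dual pair, $\ell^*(x)=e^x\ell(-x)$. Thus $G^\flat(x):=-e^xG(-x)$ satisfies $(\partial-1)^5G^\flat=\ell^*=\partial^5G^*$. If $\partial^{-1}$ denotes integration from zero, then
$$G^*=(1-\partial^{-1})^5G^\flat+\Pi\quad\text{on }I \tag{6.2}$$
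with a polynomial $\Pi$ of degree at most four. Its coefficients are $O(N)$, because $G^*=0$ on $(A,A+1)$. Hence $\|G^*-G^\flat\|_{H^2(I)}\lesssim N$, and by symmetry $N^*\sim N$.

For $p\ge1$ write $\|g\|_{k,p}:=\|e^{px}g\|_{H^k(\mathbb R)}$. On $(-\infty,-A)$ the function $G$ is a polynomial of degree at most four, so $\|G\|_{1,p}\lesssim_pN$. Since $\tilde G=-\Delta a/\zeta^5$, Plancherel's identity yields
$$\int_{\operatorname{Re}\zeta=p}|\Delta a(\zeta)|^2|\zeta|^{-8}\,|d\zeta|\lesssim_pN^2. \tag{6.3}$$

On the same line $|e^{ta(\zeta)}|\lesssim_pe^{-Dt|\zeta|^2}$ and $a(\zeta)=D\zeta^2+O_p(|\zeta|)$. The monotonicity of $h$ gives $|\tilde h|\le r/|\zeta|$. Therefore (3.1) implies
$$|\tilde u(t,\zeta)|\lesssim_p|\zeta|^{-2}e^{-Dt|\zeta|^2}+|\zeta|^{-3},\qquad\int_0^T|\tilde u(t,\zeta)|^2dt\lesssim_p|\zeta|^{-6}. \tag{6.4}$$
In particular $e^{px}u\in L^2(0,T;H^2)\cap H^1(0,T;L^2)$.

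**Lemma 6.1.** *For $p\ge1$ and $t_1\le T$,*
$$\sup_{t\le t_1}\|d(t)\|_{0,p}^2+\int_0^{t_1}\Big(\|d\|_{1,p}^2+\int e^{2px}h_0w_1\,dx\Big)dt\lesssim_p\int_0^{t_1}\|\ell*u_0\|_{-1,p}^2\,dt\lesssim_pN^2 .$$

*Proof.* We have $d(0)=0$ and
$$\mathcal H_1d=\ell*u_0+h_1-h_0. \tag{6.5}$$
Multiply by $e^{2px}d$ and integrate. Since $h_iw_i=0$, we have $(h_1-h_0)d=-h_1w_0-h_0w_1$. The first inequality follows from $\operatorname{Re}a_1(p+i\xi)\le a_1(p)-D_1\xi^2$, Young's inequality and Gronwall's lemma. The second follows from (6.3) and (6.4). □

As $d$ vanishes for $x\le b_{min}$, the lemma also bounds its unweighted norms.

### 6.2 An estimate on the real axis

**Lemma 6.2.** *There are $p_0$ and $C$, uniform over $\mathcal G_s$, such that for all real $p\ge p_0$*
$$|\Delta a(p)|\le C\big(p^2|\tilde d(T,p)|+p^{3/2}N\big).$$

*Proof.* Choose $p_0\ge2$ such that $a(p)\gtrsim p^2$ for $p\ge p_0$ throughout the class. By symmetry assume $a_0(p)\ge a_1(p)=:\alpha$. Equation (6.5) gives
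$$e^{-T\alpha}\tilde d(T,p)=\Delta a(p)\int_0^Te^{-t\alpha}\tilde u_0(t,p)\,dt+E,\qquad E:=\int_0^Te^{-t\alpha}(\tilde h_1-\tilde h_0)(t,p)\,dt .$$
By (3.1) and $h_0\ge0$, the factor of $\Delta a(p)$ is at least $T/(p(p+1))$. It remains to prove $|E|\lesssim p^{-1/2}N$.

Let $\varphi(x):=e^{px}\chi(px)$, where $\chi$ is smooth, equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Both $h_i$ vanish for $x>0$, so $\tilde h_i(t,p)=\langle h_i(t),\varphi\rangle$. With $L_1'$ the adjoint of $L_1$, (6.5) yields
$$E=e^{-T\alpha}\langle d(T),\varphi\rangle+\int_0^Te^{-t\alpha}\langle d,(\alpha+r-L_1')\varphi\rangle\,dt-\int_0^Te^{-t\alpha}\langle\ell*u_0,\varphi\rangle\,dt .$$
Now $\|\varphi^{(k)}\|_{L^2}\lesssim p^{k-1/2}$ for $k\le2$, and $\|e^{-x}\varphi\|_{H^1}\lesssim p^{1/2}$. Lemma 6.1, applied with the fixed weight $e^x$, gives
$$|E|\lesssim N\big(p^{-1/2}+\alpha^{-1}(\alpha+p^2)p^{-1/2}+\alpha^{-1/2}p^{1/2}\big)\lesssim p^{-1/2}N.\qquad\square$$

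### 6.3 The principal part of the price difference

Let $\mathcal T_\theta:=(1-\theta)\mathcal T_0+\theta\mathcal T_1$. Abbreviate $b_\theta:=b_\theta(T)$ and $c_\theta:=c_\theta(T)$.

**Proposition 6.3.** *We have*
$$|b_\theta-b_{\theta'}|\lesssim(|\theta-\theta'|N)^{2/5},\qquad|c_\theta-c_{\theta'}|\lesssim(|\theta-\theta'|N)^{1/5}. \tag{6.6}$$
*For $x\ge\bar b:=\max_\theta b_\theta$,*
$$d(T,x)=-\int_0^1c_\theta\,G(x-b_\theta)\,d\theta+\mathcal R(x),\qquad\|\mathcal R\|_{C^{5/4}[\bar b,\infty)}\lesssim N. \tag{6.7}$$

*Proof.* It suffices to prove (6.6) for $\theta=1$ and $\theta'=0$. Between the two boundaries one $w_i(T,\cdot)$ vanishes, while the other grows at least quadratically by Proposition 2.3(b). Hence $|b_1-b_0|^{5/2}\lesssim\|d(T)\|_{L^2}\lesssim N$. By the definition of $c$, (3.2) and (6.1),
$$|c_1-c_0|\lesssim|b_1-b_0|+\|d(T)\|_{L^2}+\|\Delta\nu\|_{L^2}+|\Delta D|\lesssim N^{1/5}.$$
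We prove (6.7) in three steps.

*Step 1: linearisation.* Differentiation of obstacle problems goes back to Mignot (1976). We give a direct argument. By Lemma 6.1 the curve $\theta\mapsto u_\theta(T)-u_0(T)$ is Lipschitz in $L^2$. It therefore has a derivative $e_\theta$ for almost every $\theta$, and
$$d(T)=\int_0^1e_\theta\,d\theta. \tag{6.8}$$
Fix such a $\theta$. From now on, symbols without index refer to $\mathcal T_\theta$.

The quotients $d_k:=(u_{\theta_k}-u)/(\theta_k-\theta)$ are bounded in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$. Along some sequence $\theta_k\to\theta$ they converge weakly to a function $\dot u$. Lemma 6.1 gives $\iint e^{2x}h|d_k|\lesssim|\theta_k-\theta|$, so $\dot u=0$ on $\{x<b(t)\}$.

Lemma 6.1 and the Lipschitz bound in $x$ also show that $u_{\theta_k}\to u$ locally uniformly. Thus $h_{\theta_k}$ eventually vanishes on each compact subset of $\{x>b(t)\}$, and (6.5) gives $\mathcal H\dot u=\ell*u$ on that set. There the derivatives $\partial_td_k$ are locally bounded in $L^2H^{-1}$, so $\dot u(T)=e_\theta$ on $(b_\theta,\infty)$. On $(-\infty,b_\theta)$ we have $e_\theta=0$ by (6.6).

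Let $z$ solve $\mathcal Hz=\ell*u$ on the whole line with $z(0)=0$. Explicitly,
$$\tilde z=\Delta a\cdot\mathcal I\tilde u,\qquad \mathcal IF(t):=\int_0^te^{(t-t')a}F(t')\,dt' .$$
It obeys the same energy bound as $d$. Put
$$Y(t,y):=(\dot u-z)(t,b(t)+y)\,\mathbf 1_{\{y>0\}},\qquad P_b:=\partial_t-D\partial_y^2-(\gamma+b'(t))\partial_y+\lambda+r .$$
Then $Y\in L^2(0,T;H^1(\mathbb R_+))$, and for $t,y>0$ it is a weak solution of
$$P_bY-\mathcal NY=-\mathcal N\big(z\mathbf 1_{\{x<b(t)\}}\big)(t,b(t)+y),\qquad Y(t,0+)=-z(t,b(t)). \tag{6.9}$$
By the energy bounds, $\|Y(t)\|_{L^2}$ is $O(N)$ and tends to zero as $t\to0$.

*Step 2: expansion of $z$.* Let $\operatorname{Re}\zeta=1$. Since $\nu$ has bounded variation and $0\le w_x\le e^x$, the derivatives $f_x$ and $f_{xx}$ are bounded for $x\le0$. Two partial integrations give, uniformly in $t\in(0,T]$,
$$\tilde h(t,\zeta)=D^2c(t)e^{\zeta b(t)}\zeta^{-1}+O(|\zeta|^{-2}). \tag{6.10}$$
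If $F$ is Lipschitz on $[t_1,T]$, then for $t\ge t_1$
$$\partial_t\mathcal IF(t)=a\,\mathcal IF(t)+F(t)=e^{(t-t_1)a}\big(a\,\mathcal IF+F\big)(t_1)+\int_{t_1}^te^{(t-t')a}F'(t')\,dt'. \tag{6.11}$$

Take $F=\tilde h$ and $t_1=T/8$. By Proposition 2.3(a) and the last expression in (6.11), $\partial_t\tilde u=O(|\zeta|^{-2})$ on $[T/4,T]$. Since $a\tilde u=\partial_t\tilde u-\tilde h$, it follows that
$$\tilde u=-Dc\,e^{\zeta b}\zeta^{-3}+O(|\zeta|^{-4})\quad\text{on }[T/4,T].$$
Here we divide by $a$ only for large $|\zeta|$, the bound being trivial otherwise. Now take $F=\tilde u$ and $t_1=T/4$. In the same way we find on $[T/2,T]$
$$\partial_t\mathcal I\tilde u=O(|\zeta|^{-4}),\qquad\mathcal I\tilde u=c\,e^{\zeta b}\zeta^{-5}+O(|\zeta|^{-6}).$$
By (6.3) and the Lipschitz continuity of $b$ and $c$, this means
$$z(t,x)=-c(t)G(x-b(t))+z_1(t,x),\qquad\|z_1(t)\|_{2,1}+\|\partial_tz_1(t)\|_{0,1}\lesssim N. \tag{6.12}$$
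The inequality $\|g\|_\infty\lesssim\|g\|_{L^2}^{3/4}\|g\|_{H^2}^{1/4}$ then shows that the boundary value
$$z(t,b(t))=-c(t)G(0)+z_1(t,b(t))$$
has norm $O(N)$ in $C^{3/4}[T/2,T]$.

*Step 3: regularity of $Y$.* Multiply $Y$ by a smooth function of time that vanishes near $[0,T/2]$ and equals one at $T$. The product $\bar Y$ solves
$$\bar Y_t-D\bar Y_{yy}=(\gamma+b')\bar Y_y+F,\qquad\bar Y(t,0)=g(t),$$
where $\sup_t\|F(t)\|_{L^2}+\|g\|_{C^{5/8}}\lesssim N$ and $g(t)=0$ for $t\le T/2$.

Let $Y^0$ solve the homogeneous heat equation with the same initial and boundary values. The Poisson kernel $k(\tau,y)=y(4\pi D\tau^3)^{-1/2}e^{-y^2/(4D\tau)}$ has integral one in $\tau$, so for $j=1,2$
$$\partial_y^jY^0(t,y)=\int_0^\infty\partial_y^jk(\tau,y)\big(g(t-\tau)-g(t)\big)\,d\tau .$$
This gives $|Y^0_y|\lesssim N$ and, by scaling, $|Y^0_{yy}|\lesssim Ny^{-3/4}$. Together with the Gaussian decay for $y\ge1$, it shows that $Y^0(t)$ is $O(N)$ in $C^{5/4}\cap H^1$.

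The Dirichlet heat semigroup on $\mathbb R_+$ maps $L^2$ to $H^1$ with norm $O(t^{-1/2})$, and to $C^{5/4}$ with norm $O(t^{-7/8})$. Apply Duhamel's formula to $\bar Y-Y^0$. The first bound and the singular Gronwall lemma give $\sup_t\|\bar Y_y(t)\|_{L^2}\lesssim N$. The second bound then gives $\|Y(T)\|_{C^{5/4}}\lesssim N$.

By (6.12) and the embedding $H^2\subset C^{5/4}$, the function $e_\theta+c_\theta G(\cdot-b_\theta)$ is $O(N)$ in $C^{5/4}[b_\theta,\infty)$. Now (6.8) proves (6.7). □

### 6.4 Proof of Theorem 4.1

We claim that for some $B_0$
$$N\lesssim\|d(T)\|_{H^1(-B_0,B_0)}+\|d^*(T)\|_{H^1(-B_0,B_0)}. \tag{6.13}$$
Otherwise there are pairs of triplets with $N_n>0$ and
$$\|d_n(T)\|_{H^1(-n,n)}+\|d_n^*(T)\|_{H^1(-n,n)}\le N_n/n. \tag{6.14}$$

We first show that a subsequence of $G_n/N_n$ converges in $H^1(I)$. If $N_n\not\to0$, this follows from the bound on $G_n$ in $H^2(I)$. So let $N_n\to0$. By (6.1) and (6.6),
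$$\|G(\cdot+\bar b-b_\theta)-G\|_{H^1(I_+)}\lesssim N^{2/5}\|G\|_{H^2(I_+)}\lesssim N^{6/5}.$$
Thus (6.7) and (6.14) give
$$\Big(\int_0^1c_{n,\theta}\,d\theta\Big)\frac{G_n}{N_n}=\frac{\mathcal R_n(\bar b_n+\cdot)}{N_n}+o(1)\quad\text{in }H^1(I_+).$$
The factor on the left is $\sim1$, and $C^{5/4}$ embeds compactly into $H^1(I_+)$. Hence $G_n/N_n$ is precompact in $H^1(I_+)$. By the same argument for calls, so is $G^*_n/N_n$. By (6.2), $G_n/N_n$ is then precompact in $H^1(I_-)$ as well.

Let $g$ be the limit of a subsequence. It has norm one in $H^1(I)$ and vanishes on $(A,A+1)$. The distribution $g^{(5)}$ is supported in $[-A,A]$. Its transform $\Psi=\lim\Delta a_n/N_n$ is therefore entire of exponential type and polynomially bounded on the imaginary axis. From $\kappa(0)=0$ and the martingale condition we get
$$\Psi(0)=\Psi(-1)=0 .$$

For fixed $p\ge p_0$ and $M>0$, Lemma 6.1 with the weight $e^{(p+1)x}$ bounds $\int_M^\infty e^{px}|d_n(T,x)|\,dx$ by $C_pe^{-M}N_n$. With (6.14) this gives $\tilde d_n(T,p)/N_n\to0$, and likewise for the calls. Lemma 6.2 and its dual therefore yield
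$$|\Psi(p)|+|\Psi(-1-p)|\lesssim p^{3/2}\quad\text{for all large }p .$$
By the Phragmén–Lindelöf principle in each quadrant, $\Psi$ is polynomially bounded in $\mathbb C$. So it is a polynomial, and its degree is at most one. Having two zeros, it vanishes. Then $g^{(5)}=0$ and hence $g=0$, a contradiction. This proves (6.13).

Enlarge $B_0$ so that all exercise boundaries lie in $[2-B_0,0]$. Let $B\ge B_0$ and $\delta:=\|\mathcal A_{\mathcal T_1}-\mathcal A_{\mathcal T_0}\|$, and assume without loss of generality that $b_1\le b_0$. Proposition 2.3(c) and interpolation on $(b_0,B)$ give
$$\|d_x(T)\|_{L^2(b_0,B)}\lesssim\delta^{\frac{s+4}{s+5}},\qquad|d_x(T,b_0)|\lesssim\delta^{\frac{s+4}{s+11/2}} .$$
To the left of $b_0$ we have $d(T)=w_1(T)$. So $0\le d_x(T,\cdot)\le d_x(T,b_0)$ there, and $b_0-b_1\lesssim d_x(T,b_0)$ by Proposition 2.3(b). Consequently
$$\|d_x(T)\|_{L^2(-B,b_0)}\lesssim d_x(T,b_0)^{3/2}\lesssim\delta .$$
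The same holds for $d^*$, and (6.13) becomes
$$N\lesssim\|\mathcal A_{\mathcal T_1}-\mathcal A_{\mathcal T_0}\|^{(s+4)/(s+5)}. \tag{6.15}$$
By (3.2) and (6.1), the left-hand side in Theorem 4.1 is $O(N^{s/(s+4)})$. This completes the proof. □

## 7 Proof of the upper bounds

Let $\mathcal T_1$ be the true triplet and $\mathcal T_0$ the pilot. Note that $\varepsilon=U^{-(s+11/2)}$.

### 7.1 The jump density

By Proposition 2.3, $w(T,\cdot)$ is a translate of a Lipschitz function that vanishes on $\mathbb R_-$ and is bounded in $W^{s+5,\infty}$ on the relevant part of $\mathbb R_+$. The classical entropy bound for such balls, combined with a grid for the translation, shows that the net has logarithmic cardinality $O(U)$.

Let $\mathcal T'$ be the net point whose prices are closest to the true ones. The definition of the pilot gives
$$\|\mathcal A_{\mathcal T_0}-\mathcal A_{\mathcal T_1}\|^2\le\|\mathcal A_{\mathcal T'}-\mathcal A_{\mathcal T_1}\|^2+2\sqrt2\,\varepsilon\,\xi\,\|\mathcal A_{\mathcal T_0}-\mathcal A_{\mathcal T'}\|,$$
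where $\xi$ is the maximal modulus of $e^{O(U)}$ standard normal variables. The variable $\Lambda:=1+\xi/\sqrt U$ has bounded moments of every order, and
$$\|\mathcal A_{\mathcal T_0}-\mathcal A_{\mathcal T_1}\|\lesssim\Lambda U^{-(s+5)} .$$
Theorem 4.1 gives $\|\hat\nu-\nu_1\|_{L^2}\lesssim\Lambda U^{-s}$, which is the assertion for $\nu$.

### 7.2 The parameters

From (6.15), (6.1), (6.6) and $s\ge1$ we obtain, for $1\le k\le s+4$,
$$\begin{aligned}N&\lesssim\Lambda U^{-(s+4)},&|G^{(k)}(0\pm)|&\lesssim\Lambda U^{-(s+5-k)+1/2},\\|b_\theta-b_0|&\lesssim\Lambda U^{-2},&|c_\theta-c_0|&\lesssim\Lambda U^{-1}.\end{aligned} \tag{7.1}$$
The same bounds hold for the dual quantities. Outside an event whose probability is smaller than any power of $1/U$, all differences $|b_\theta-b_0|$ and $|b^*_\theta-b^*_0|$ are at most $1/U$. Since the estimators are truncated, we may disregard that event.

The kernel in $g_j$ is then supported in $[\bar b,\infty)$, so (6.7) applies. Put $\rho_j:=U^{-(s+5-j)}$. There are three contributions to $g_j$.

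* Given $Z^{(1)}$, the noise is centred Gaussian with standard deviation $O(\varepsilon U^{j+1/2})=O(\rho_j)$.
* The kernel annihilates constants and $\mathcal R$ has Lipschitz constant $O(N)$. So $\mathcal R$ contributes $O(U^{j-1}N)=O(\Lambda\rho_j)$.
* On $[0,3/U]$ replace $G$ by its Taylor polynomial $\Pi_G$ of degree $s+4$ at $0+$. This costs $O(\rho_j)$, and the polynomial contributes exactly
$$\int_0^1\frac{c_\theta}{c_0}\,\Pi_G^{(j)}(b_0-b_\theta)\,d\theta .$$
By (7.1) this equals $G^{(j)}(0+)+O(\Lambda^2\rho_jU^{-1/2})$.

Thus $g_j$ estimates $G^{(j)}(0+)$ with root mean square error $O(\rho_j)$, and $g_j^*$ does the same for $G^{*(j)}(0+)$. By (6.2) and (7.1),
$$G^{*(j)}(0+)-(-1)^{j+1}G^{(j)}(0-)=O\Big(N+\sum_{k=1}^{j-1}|G^{(k)}(0-)|\Big)=O(\Lambda\rho_j).$$
Hence $g_j+(-1)^jg_j^*$ estimates $[G^{(j)}]$ at the rate $\rho_j$. For $j=2,3,4$, the identities (3.2) give the assertions for $\sigma^2$, $\gamma$ and $\lambda$. □

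## 8 Proof of the lower bounds

Fix a base triplet with $\sigma\in(\sigma_{min},\sigma_{max})$ and a smooth jump density $\nu$ supported in $(-A,A)$, such that
$$\nu(0)>0,\qquad\int(e^y-1)^+\nu(y)\,dy>r,\qquad\int(1-e^y)^+\nu(y)\,dy>q .$$
Let $R_0$ exceed the $W^{s,\infty}$-norm of $\nu$. Choose $\eta\in(0,A)$ so small that $\nu>0$ on $[-\eta,\eta]$, $f(0,-2\eta)<0$ and $f^*(0,-2\eta)<0$.

We perturb the triplet by
$$\ell=\partial^5(\partial-1)^5\Gamma, \tag{8.1}$$
where $\Gamma\in C^6(\mathbb R)$ is supported in $[0,\eta]$ and smooth on $[0,\infty)$. Since $\tilde\ell(0)=\tilde\ell(-1)=0$, this $\ell$ has the form given in Section 3.1 and preserves the martingale condition. It leaves $f(0,-2\eta)$ and $f^*(0,-2\eta)$ unchanged.

We have $G=(\partial-1)^5\Gamma$, and in particular $G(0)=0$. The dual perturbation has the same form, with $\Gamma^*(x)=e^x\Gamma(-x)$.

### 8.1 A bound for the price difference

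**Lemma 8.1.** *Let $\mathcal T_0,\mathcal T_1\in\mathcal G_s$ be perturbations of the base triplet of the form (8.1), and let $\Gamma$ correspond to their difference. Then*
$$\|\mathcal A_{\mathcal T_1}-\mathcal A_{\mathcal T_0}\|\lesssim M:=\|\Gamma\|_{H^5}.$$

*Proof.* We use only $\operatorname{supp}\Gamma\subset[-\eta,\eta]$ and $G(0)=0$, so the argument covers the calls too. By (6.8) it suffices to bound $e_\theta$ in $L^2(-B,B)$. We keep the notation of the proof of Proposition 6.3.

By Proposition 2.2(b), $b(t)<-2\eta$ and $c(0+)=0$. So (6.10) gives $\tilde h(0+,\zeta)=O(|\zeta|^{-2})$ for $\operatorname{Re}\zeta=1$. By Proposition 2.3(d) we may apply (6.11) with $t_1=0$, first to $F=\tilde h$ and then to $F=\mathcal I\tilde h$. Uniformly on $(0,T]$ this gives
$$\partial_t\mathcal I\tilde h=O(|\zeta|^{-2}),\qquad\partial_t\mathcal I^2\tilde h=O(|\zeta|^{-4}),\qquad\mathcal I^2\tilde h=c\,e^{\zeta b}\zeta^{-5}+O(|\zeta|^{-6}).$$

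The first term of (3.1) contributes $te^{ta}/(\zeta(\zeta+1))$ to $\mathcal I\tilde u$. Replacing $a$ by $D\zeta^2-\gamma\zeta$ changes this by $O(t^2|\zeta|^{-2}e^{-Dt|\zeta|^2})=O(|\zeta|^{-6})$. Let $n_t$ be the normal density with mean $-\gamma t$ and variance $\sigma^2t$. We obtain
$$z(t,x)=t\big(\partial^4(\partial-1)^4n_t\big)*\Gamma(x)-c(t)G(x-b(t))+z_2(t,x),\qquad\|z_2(t)\|_{1,1}\lesssim M .$$

Each derivative of $n_t$ is bounded on $\{|x|\ge\eta\}$, uniformly in $t\le T$. So the first term is $O(M)$ for $x\le-2\eta$. At $t=T$ it is $O(M)$ everywhere. Since $G(0)=0$, it follows that
$$|z(t,b(t))|+\|z(t)\|_{L^2(b(t)-A,\,b(t))}+\|z(T)\|_{L^2(-B,B)}\lesssim M .$$

The boundary value and the right-hand side in (6.9) are therefore uniformly $O(M)$. For a constant $k>0$ we have $(P_b-\mathcal N)k\ge rk$. Take $k=CM$ with $C$ large and test (6.9) with $(\pm Y-k)^+$. This shows that $\|(\pm Y(t)-k)^+\|_{L^2}$ is non-increasing. It tends to zero as $t\to0$, so $|Y|\le CM$.

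Finally, $e_\theta=z(T)+Y(T,\cdot-b_\theta)$ on $(b_\theta,\infty)$ and $e_\theta=0$ elsewhere. This proves the lemma. □

### 8.2 Lower bound for $\sigma^2$, $\gamma$ and $\lambda$

Let $\Gamma_1$ be supported in $[0,1]$, smooth on $[0,\infty)$, and equal to $x^7+x^8+x^9$ for small $x>0$. For a small constant $\beta>0$ put
$$\Gamma(x):=\beta U^{-(s+10)}\Gamma_1(Ux). \tag{8.2}$$
The change of $\nu$ is $O(\beta)$ in $W^{s,\infty}$ on each half-line, and $O(U^{-s})$ uniformly. So the perturbed triplet lies in $\mathcal G_s$ for large $U$. For $j=2,3,4$,
$$[G^{(j)}]=\beta U^{-(s+5-j)}\big((j+5)!+O(U^{-1})\big). \tag{8.3}$$

With $U=\varepsilon^{-2/(2s+11)}$ we have $\|\Gamma\|_{H^5}\lesssim\beta\varepsilon$. By Lemma 8.1 the Kullback–Leibler divergence $\|\mathcal A_{\mathcal T_1}-\mathcal A_{\mathcal T_0}\|^2/(2\varepsilon^2)$ is bounded. The two-point bound (Tsybakov 2009, Theorem 2.2), together with (3.2) and (8.3), gives the three lower bounds.

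### 8.3 Lower bound for $\nu$

Take a non-zero $\Gamma_2\in C_c^\infty(0,1)$ and the same $U$. Put
$$\Gamma_\omega(x):=\beta U^{-(s+10)}\sum_{k=0}^{\lfloor\eta U\rfloor-1}\omega_k\Gamma_2(Ux-k),\qquad\omega_k\in\{0,1\}.$$
As before, these perturbations lie in $\mathcal G_s$. Changing one $\omega_k$ changes $\nu$ by a function of squared $L^2$-norm $\sim U^{-2s-1}$, and these functions have disjoint supports. By Lemma 8.1 the corresponding divergence is bounded. Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives a squared risk $\gtrsim U^{-2s}$.

The choices $\omega\equiv0$ and $\omega\equiv1$ have jump densities at distance $\sim U^{-s}$ and prices at distance $O(U^{-(s+5)})$. So the exponent in Theorem 4.1 is optimal. This completes the proof of Theorem 4.3(a).

### 8.4 Lower bound for European options

Fix $n\in\mathbb N$. Adding a function from $C_c^\infty(1/2,1)$ to $\Gamma_1$, we may assume that its moments of order less than $n$ vanish. Then (8.2) satisfies $|\tilde\Gamma(\zeta)|\lesssim(|\zeta|/U)^n$ for $-1\le\operatorname{Re}\zeta\le0$.

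On the imaginary axis, the difference of the European put functions has the transform $(e^{Ta_1}-e^{Ta_0})/(\zeta(\zeta+1))$. Its modulus is
$$\lesssim U^{-n}(1+|\zeta|)^{n+8}e^{-T\sigma_{min}^2|\zeta|^2/2},$$
and the same holds for calls. So the prices differ by $O(U^{-n})$ in $L^2(\mathbb R)$.

By (8.3) and $|\Delta\lambda|\lesssim\|\Delta\nu\|_{L^2}$, all four parameters differ by $\gtrsim U^{-(s+3)}$. For $U=\varepsilon^{-1/n}$ the two-point bound gives a risk $\gtrsim\varepsilon^{(s+3)/n}$. Since $n$ is arbitrary, Theorem 4.3(b) follows. □

## 9 Appendix

### 9.1 Proof of Proposition 2.3

Smoothness of the boundary for a fixed model is studied by Bayraktar and Xing (2009). Step 4 uses, as they do, the bootstrap of Schaeffer (1976). We give the argument because we need uniform bounds and an exact count of derivatives. Write $P:=\mathcal H+\mathcal N$, so that
$$Pw=-f\mathbf 1_{\{x>b(t)\}}. \tag{9.1}$$

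*Step 1: first bounds.* Choose $\beta>0$ such that $\kappa(-\beta)\le r$ throughout $\mathcal G_s$. Then $e^{-rt-\beta X_t}$ is a supermartingale. The smallest multiple of $e^{-\beta x}$ that dominates the payoff therefore dominates $u$. It touches the payoff at $b_{min}:=\log(\beta/(1+\beta))$, whence $b\ge b_{min}$.

On $(-\infty,0)$ we have $(L-r)u(0)=-f(0,\cdot)$ and $h(t)\le f(0,\cdot)^+$. Hence
$$(L-r)u(0)+h(t)\le\mu:=D\delta_0+f(0,\cdot)^-\mathbf 1_{\{x<0\}}+\mathcal Nu(0)\mathbf 1_{\{x>0\}} .$$
The measure $\mu$ is supported in $[b_{min},A]$ and has bounded mass. By (2.1) and the monotonicity of $h$ in $t$,
$$u(t+\delta)-u(t)\le Q_t\big(u(\delta)-u(0)\big)\le\int_0^\delta Q_{t+t'}\mu\,dt' .$$
Consequently
$$0\le w_t\le Q_t\mu,\qquad w_t\lesssim t^{-1/2},\qquad\|w_t(t)\|_{L^1}\lesssim1. \tag{9.2}$$
By (9.1), $w_{xx}$ is locally bounded for $t>0$. So $w_x$ is continuous there and vanishes on the boundary.

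*Step 2: the boundary is Lipschitz.* Fix a small $t_1>0$. For small $\delta>0$ and $t\ge t_1$ put
$$g(t,x):=w\big(t+\delta(t-t_1),\,x-C\delta\big)-w(t,x).$$
Then $g\le0$ at $t=t_1$, for $x\le b_{min}$, and for large $x$. On $\{g>0\}$ the shifted point lies in the continuation region. From $\mathcal Hw=h-r+qe^x$ we get there
$$\mathcal Hg\le\delta\sup_{t\ge t_1}\|w_t(t)\|_\infty-qe^{b_{min}}(e^{C\delta}-1)\le0,$$
provided $C=C(t_1)$ is large. Testing with $g^+$ and using $\langle\mathcal Ng,g^+\rangle\le\lambda\|g^+\|_{L^2}^2$ shows $g\le0$. It follows that
$$b\big(t+\delta(t-t_1)\big)\ge b(t)-C\delta,\qquad(t-t_1)w_t\le Cw_x .$$
Thus $b$ is uniformly Lipschitz on $[2t_1,T]$, and $w_t$ tends to zero at the boundary. Since $f$, $f_x$ and $f_t=-\mathcal Nw_t$ are bounded for $x\le0$, part (a) follows.

*Step 3: non-degeneracy.* Put $V(t,y):=w_x(t,b(t)+y)$ and $\Theta(t,y):=w_t(t,b(t)+y)$. Both vanish for $y\le0$. Differentiating (9.1) gives, for $y>0$ and with $P_b$ as in Section 6.3,
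$$P_bV=qe^{b(t)+y}+\mathcal NV,\qquad P_b\Theta=\mathcal N\Theta. \tag{9.3}$$
In particular $V\ge0$ and $P_bV\ge qe^{b_{min}}$. By the maximum principle on $[2t_1,T]\times[0,1]$,
$$V(t,y)\gtrsim(t-2t_1)\,y(1-y). \tag{9.4}$$
As $V$ is non-decreasing in $y$, this gives the lower bound for $w_x$ in (b).

*Step 4: higher regularity.* We use the local $L^p$ and Schauder estimates up to a flat boundary with zero Dirichlet data (Ladyženskaja, Solonnikov, and Ural'ceva 1968, Chapter IV). Let $\mathcal C^l$ denote the parabolic Hölder space of order $l$ in $y$ and $l/2$ in $t$. Bounded lower-order coefficients and right-hand sides give a bound in $\mathcal C^{3/2}$. Coefficients and right-hand sides in $\mathcal C^{l-1}$, for non-integer $l>1$, give a bound in $\mathcal C^{l+1}$. Each of the finitely many applications shrinks the domain, so we start with a small $t_1$ and a large range of $y$.

By (9.3), $V$ and $\Theta$ are bounded in $\mathcal C^{3/2}$. Evaluating (9.1) at the boundary gives $V_y(t,0)=Dc(t)$. By (9.4) this is bounded below for $t\ge3t_1$, which completes (b). Integrate the identity $V_t=\Theta_y+b'V_y$ in time and let $y\downarrow0$. This yields
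$$b'(t)=-\Theta_y(t,0)/V_y(t,0). \tag{9.5}$$

If $g$ is continuous, vanishes for $y\le0$ and is $C^k$ on $[0,\infty)$, then for $y>0$
$$(\mathcal Ng)^{(k)}(y)=\mathcal N\big(g^{(k)}\mathbf 1_{(0,\infty)}\big)(y)+\sum_{j=1}^{k-1}g^{(j)}(0+)\,\partial_y^{k-1-j}\big(\nu(-y)\big). \tag{9.6}$$
Only derivatives of $\nu$ up to order $k-2$ occur.

Suppose that $V$ and $\Theta$ are bounded in $\mathcal C^l$ for some $l\in\{3/2,5/2,\dots,s+5/2\}$. By (9.5) and (9.6), the coefficients and right-hand sides in (9.3) are bounded in $\mathcal C^{l-1}$. So $V$ and $\Theta$ are bounded in $\mathcal C^{l+1}$, and by induction in $\mathcal C^{s+7/2}$. Finally,
$$DV_{yy}=\Theta_y-\gamma V_y+(\lambda+r)V-qe^{b+y}-\mathcal NV .$$
By (9.6) the right-hand side has $s+2$ bounded derivatives in $y$. This proves (c).

*Step 5: proof of (d).* Since $h$ is monotone in $t$, it suffices to bound
$$-\frac{d}{dt}\int e^xh\,dx=De^{b(t)}\Theta_y(t,0)+\int_{-\infty}^{b(t)}e^x\mathcal Nw_t\,dx,$$
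where we used (9.5). By (9.2) we have $\mathcal Nw_t\lesssim1$. It remains to show $\Theta_y(t_*,0)\lesssim1$ for every $t_*\in(0,T]$.

Put $b_*:=b(t_*)<-2\eta$ and consider the region
$$\{0<t\le t_*,\ b(t)<x<-\eta\}.$$
There $Pw_t=\mathcal Nw_t\lesssim1$, and $w_t=0$ on the left boundary. The density of $X_t$ is at most a normal density plus $t\|\nu\|_\infty$. On $[\eta,\infty)$ it is therefore bounded, and it tends to zero uniformly as $t\to0$. So (9.2) gives $w_t(t,-\eta)\lesssim1$. It also gives, uniformly on $[b_*,-\eta]$,
$$\limsup_{t\to0}w_t(t,x)\le f(0,x)^-\lesssim x-b_*,$$
because $f(0,b_*)\ge0$.

For $k$ and then $C$ large, the function $C(1-e^{-k(x-b_*)})$ is a supersolution dominating these boundary values. Hence it dominates $w_t$, and $\Theta_y(t_*,0)\le Ck$. □

### 9.2 Proof of Proposition 3.1

Since $\sigma>0$, we have $a(p)\gtrsim p^2$ for large real $p$. By (3.1) and $0\le\tilde h(t,p)\le r/p$,
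$$1\le p(p+1)e^{-Ta(p)}\tilde u(T,p)\le1+\frac{r(p+1)}{a(p)} .$$
For two models with equal put prices this gives $\Delta a(p)\to0$ as $p\to+\infty$. Equal call prices give the same as $p\to-\infty$.

By the tail condition, $\Delta a$ is entire and $|\Delta a(\zeta)|\lesssim(1+|\zeta|^2)e^{C(\operatorname{Re}\zeta)^2}$. We use the device from the proof of Hardy's (1933) uncertainty theorem. For $\delta>0$ consider, in the first quadrant,
$$F_\delta(\zeta):=\Delta a(\zeta)(1+\zeta)^{-2}e^{i\delta\zeta^2}.$$
It is bounded, independently of $\delta$, on the positive real axis and wherever $2\delta\operatorname{Im}\zeta\ge C\operatorname{Re}\zeta$. The remaining sector has opening less than $\pi/2$, and $F_\delta$ has order at most two. So the Phragmén–Lindelöf principle gives the same bound there.

Letting $\delta\to0$ shows $|\Delta a(\zeta)|\lesssim1+|\zeta|^2$ in the first quadrant. The other quadrants are treated in the same way. Thus $\Delta a$ is a polynomial that tends to zero along the real axis. It vanishes, and the two models coincide. □
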